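# Sign and Growth Exponent of the Expected Cost of Stable Multiplicative Loops

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Fu, Goharshady, Chatterjee, Qin and Shi left open the cost analysis of nondeterministic probabilistic programs that have unbounded updates and unbounded costs of both signs. We study this case for nondeterministic stochastic linear recurrences: single loops over positive variables, with diagonal multiplicative updates, a conjunction of monomial guards, and a polynomial cost $P-Q$. We assume a stability condition that makes the costs absolutely summable. Inputs are powers of a parameter $n$ that satisfy the guard with a polynomial margin. The negative part may carry a price $n^\omega$.

For one guard, we give a formula for the sign and growth exponent of the maximum expected cost, valid for all but finitely many $\omega$. For several guards that satisfy a condition on the faces of the guard region, we give a variational formula, valid for all but countably many $\omega$. In both cases the sign and exponent are computable, away from the exceptional prices. Approximating the exponent is NP-hard. The sign becomes undecidable if every price must be handled, or if the face condition is dropped and inputs may lie on the boundary of the guard.

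## 1 Introduction

This paper determines how the maximum expected cost of a multiplicative loop grows when gains and losses compete. We first recall the setting and then state the results.

***Cost analysis.*** A nondeterministic probabilistic program accumulates costs as it runs. The quantity of interest is the largest expected total over all schedulers. Wang et al. [1] bound it by polynomial cost martingales in two regimes: signed costs with bounded updates, and nonnegative costs with arbitrary updates. They pose two further problems: to combine general costs with general updates, and to find non-polynomial bounds.

***Stochastic linear recurrences.*** The class that motivates general updates in [1] consists of loops that multiply each variable by a random factor. Both problems arise there. With nondeterminism, the positive and negative costs cannot be analyzed separately. The expectation of each part is typically dominated by rare runs, and the scheduler decides which rare runs to pursue.

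***Previous approaches.*** Later proof rules relax the restrictions on signs or updates [3–7]. They certify a proposed bound, but do not identify the true growth rate. Exact exponents are known for several recurrences with nonnegative terms [9–11]. We know of no such result for signed costs under nondeterminism.

***Our contribution.*** We consider stable loops and admissible inputs $n^y$, as defined in Section 2. Let $V_n(\omega)$ be the maximum expected total of $P-n^\omega Q$. The original program is the case $\omega=0$.

1. For one guard, or for several guards that satisfy the face condition of Section 6.2, there is a threshold $\omega^*$ such that
$$V_n(\omega)=\begin{cases}-\,n^{\omega+\beta+o(1)}&\text{for all }\omega>\omega^*,\\ +\,n^{\gamma(\omega)+o(1)}&\text{for all but countably many }\omega<\omega^*.\end{cases}$$
We characterize $\beta$, $\gamma$ and $\omega^*$ (Theorems 1–3). For one guard the formulas are finite-dimensional, and there is at most one exceptional $\omega$ for each monomial of $P$.

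2. Under the same hypotheses, and for rational data, the sign and exponent are computable at every non-exceptional $\omega$. For one guard and a fixed number of negative monomials, the time is polynomial in the size of the loop, the inverse precision and a condition number (Theorem 4).

3. Approximating the exponent is NP-hard. Neither the exceptional prices nor the face condition can be removed from the computability result (Theorem 5).

Sections 2 and 3 contain definitions and examples, and Section 4 outlines the ideas. The results follow in Sections 5–8.

## 2 Preliminaries

### 2.1 Multiplicative Loops

***Syntax.*** The variables $x=(x_1,x_2,\dots)$ are positive reals. A *monomial* is a positive constant times a product of powers of the variables. We consider the following loops.

```
while g_1(x) >= 1 and ... and g_q(x) >= 1 do
    tick(P(x) - Q(x));
    choose an action a nondeterministically;
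    draw an outcome i in O_a with probability p_i;
    x := A_i x
od
```

There are finitely many actions. Their outcome sets $O_a$ are finite and disjoint, with union $O$, and all $p_i$ are positive. Each $A_i$ is diagonal with positive diagonal entries, and each $g_j$ is a monomial. The costs $P=\sum_{m\in M^+}c_m$ and $Q=\sum_{m\in M^-}c_m$ are finite sums of monomials, with $M^-\neq\emptyset$. An additive counter $k$ in a guard is represented by the variable $2^k$.

***Logarithmic coordinates.*** A *state* is a vector $z=(s,\ell)$, with *slacks* $s_j=\log g_j(x)$ and $\ell_m=\log c_m(x)$. Outcome $i$ adds a constant vector $d_i=(\delta_i,\kappa_i)$ to the state. We allow all real vectors as states, and write $|z|$ for the maximum norm. The guard is $\Gamma=\{z:s\ge0\}$. Put $\ell^\pm(z)=\max_{m\in M^\pm}\ell_m$.

***Runs and schedulers.*** A scheduler maps each finite sequence of outcomes to an action. We write $Z_t$ for the state after $t$ iterations, and $T$ for the first time at which $Z_t\notin\Gamma$.

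### 2.2 Expected Accumulated Cost

**Definition 1 (Stability).** The loop is *stable* if there are $\rho<1$ and vectors $\lambda_m\in\mathbb R^q_{\ge0}$ such that
$$\sum_{i\in O_a}p_i\,e^{\kappa_{i,m}+\langle\lambda_m,\delta_i\rangle}\le\rho\qquad\text{for all actions }a\text{ and all }m\in M^+\cup M^- .$$

For example, a loop is stable if some product of its guard monomials shrinks under every outcome. All loops below are stable.

The function $H(z)=\sum_m e^{\ell_m+\langle\lambda_m,s\rangle}$ dominates $P+Q$ on $\Gamma$. In expectation it shrinks by the factor $\rho$ at every step. Hence every scheduler satisfies
$$\mathbb E\sum_{t_0\le t<T}(P+Q)(Z_t)\le\frac{\rho^{t_0}H(Z_0)}{1-\rho}.\tag{1}$$

**Definition 2 (Value and reserve).** For a start state $z$, put
$$V(z)=\sup_\sigma\mathbb E^\sigma\sum_{t<T}(P-Q)(Z_t),\qquad B(z)=\inf_\sigma\mathbb E^\sigma\sum_{t<T}Q(Z_t).$$

The value $V$ is called *supval* in [1]. The *reserve* $B$ is the expected loss that no scheduler can avoid. Both vanish outside $\Gamma$. On $\Gamma$ they satisfy
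$$V(z)=P(z)-Q(z)+\max_a\sum_{i\in O_a}p_iV(z+d_i),\qquad B(z)=Q(z)+\min_a\sum_{i\in O_a}p_iB(z+d_i).\tag{2}$$
Since $B\ge0$, always choosing a minimizing action attains $B$. We call this the *cautious scheduler*. On $\Gamma$ we have $Q\le B\le H/(1-\rho)$, so $|\log B(z)|=O(1+|z|)$.

***Inputs.*** Fix a real vector $y$, and start from $x_k=n^{y_k}$. With $L=\log n$, the start state is $z_n=Lz+O(1)$ for a fixed vector $z=(s,\ell)$.

We call $y$ *admissible* if $z_n\in\Gamma$ for large $n$, and some outcome strictly increases all slacks $j$ with $s_j=0$. In particular, $y$ is admissible when $s>0$, that is, when the guard holds with a polynomial margin.

We write $V_n(\omega)$ for the value at $z_n$ when $Q$ is replaced by $n^\omega Q$. The letters $c,C$ denote positive constants independent of $n$.

### 2.3 Counting Outcomes

For $\nu\in\mathbb R^O_{\ge0}$ put $N_a=\sum_{i\in O_a}\nu_i$ and
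$$\|\nu\|=\sum_i\nu_i,\qquad D\nu=\sum_i\nu_id_i,\qquad I(\nu)=\sum_a\sum_{i\in O_a}\nu_i\log\frac{\nu_i}{N_ap_i}.$$
The *rate* $I$ is continuous, convex and positively homogeneous, and $0\le I(\nu)\le C\|\nu\|$.

**Lemma 1.** *Ignore the guard, and let $\nu\in\mathbb N^O$ with $\|\nu\|=h$.*

- *(a) Under any scheduler, the first $h$ outcomes have count vector $\nu$ with probability at most $e^{-I(\nu)}$.*
- *(b) If each action $a$ is played $N_a$ times in a fixed order, this probability is at least $(h+1)^{-|O|}e^{-I(\nu)}$.*
- *(c) If $\nu'\in\mathbb R^O_{\ge0}$ and $|\nu-\nu'|\le1$, then $|I(\nu)-I(\nu')|\le C\log(h+2)$.*

*Proof.* For (a), replace $p_i$ by $\nu_i/N_a$ whenever $N_a>0$. This multiplies the probability of each sequence with count $\nu$ by $e^{I(\nu)}$, and the new probabilities sum to at most 1. Part (b) is the standard bound on the probability of a type class [16, Theorem 11.1.4], applied to each action. Part (c) follows from the corresponding bound for $u\log u$. ∎

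**Remark 1.** Stability is close to necessary for the two parts to have finite expectations. Suppose that, for some $m$, the largest sum in Definition 1 has infimum greater than 1 over $\lambda_m\ge0$. Its logarithm equals
$$\max_{\|\nu\|=1}\Big[\sum_i\nu_i\big(\kappa_{i,m}+\langle\lambda_m,\delta_i\rangle\big)-I(\nu)\Big].$$
The minimax theorem gives $\nu$ with $\sum\nu_i\delta_i\ge0$ and $\sum\nu_i\kappa_{i,m}>I(\nu)$. For a large constant $h$, aim at the cumulative counts $\lfloor kh\nu\rfloor$, $k=1,2,\dots$. By Lemma 1, the expected total of $c_m$ is then infinite from every state with large enough slacks.

## 3 Motivating Examples

### 3.1 Expanding a Mining Operation

An operator has revenue $u$ and liabilities $v$, and wants to maximize the expected total of $u-v$. In each round she either winds down or expands. The input is $(t,u,v)=(n,1,1)$, and $r\in[1,128]$ is a constant.

```
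while t >= 1 do
    tick(u - v);  t := t/2;
    if * then u := u/2;  v := r*v
    else u := 4*u;  if prob(0.5) then v := 256*v fi
    fi
od
```

Every scheduler that ignores the coin flips has expected total at most 0. The revenue alone can reach $\Theta(n^2)$. We will show that the value is
$$n^{3-\frac34\log_23+o(1)}=n^{1.811\ldots+o(1)}\quad\text{if }r<8/3^{3/4}\approx3.51,$$
and $-n^{\log_2r+o(1)}$ if $r>8/3^{3/4}$. The sign is thus decided by a branch that the most profitable runs do not use.

### 3.2 Spreading Damage

Take a graph with at least one edge and a variable $x_v$ for each vertex, initially 1. A clock runs as in the previous example, and each round costs $-\sum_vx_v$. The scheduler picks an edge. A fair coin picks one of its endpoints, whose variable is multiplied by $2^k$. We will see that the exponent encodes the size of a smallest vertex cover.

### 3.3 A Managed Species Fight

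In the species fight of [1], two populations must both stay at least 5. They are multiplied by $(1.1,0.9)$ or $(0.9,1.1)$ with equal probability. Add a second action that culls the predator and multiplies the populations by $(0.8,1.05)$. Allow any polynomial cost with a negative term. This loop has two guards, and it will satisfy our hypotheses.

## 4 Main Ideas and Novelty

### 4.1 Mathematical Foundations

A scheduler can aim at a rare trajectory and become cautious as soon as the run deviates from it. Its *gain* is the positive cost at the end, weighted by the probability of getting there. Its *risk* is the largest reserve along the way, weighted in the same manner. We prove that schedulers of this kind achieve the optimal exponent at every non-exceptional price.

The upper bound must exclude every other way of balancing gains against losses. Its source is that $V+\xi B$ satisfies an inequality with no negative costs, for *every* $\xi\in[0,1]$. Increasing $\xi$ gradually along a run extracts one trajectory whose remaining gain covers the reserve at every point.

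### 4.2 The Reserve

For one guard, non-polynomial cost martingales determine the exponent of $B$. They involve all weighted geometric means of the negative monomials. For several guards, we compare the loop with a scale-invariant deterministic game.

### 4.3 Novelty

The main new step is the gain–risk principle of Section 5. It turns a signed expectation, optimized over adaptive schedulers, into a deterministic problem with a constraint along the path. It yields matching upper and lower exponents with unbounded updates and unbounded costs of both signs.

### 4.4 Limitations

We treat single loops with diagonal updates, so the question of [1] for arbitrary programs is not settled here. Bounds are tight up to factors $n^{o(1)}$. At a discontinuity of $\gamma$ we obtain only an interval for the exponent, and at $\omega^*$ we do not determine the sign.

## 5 The Gain–Risk Principle

**Definition 3 (Reserve exponent).** A *reserve exponent* is a continuous, positively homogeneous function $\beta:\Gamma\to\mathbb R$ such that $\log B(z)=\beta(z)+o(|z|)$, uniformly as $|z|\to\infty$ in $\Gamma$.

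In this section we assume that $\beta$ exists. Section 6 constructs it.

**Definition 4 (Plans).** A *plan* from $z\in\Gamma$ is a finite sequence $\nu_1,\dots,\nu_k\in\mathbb R^O_{\ge0}$ such that all points $z(j)=z+D(\nu_1+\dots+\nu_j)$ lie in $\Gamma$. Put $I_j=I(\nu_1)+\dots+I(\nu_j)$, and extend $z(t)$ and $I_t$ linearly to $t\in[0,k]$. The *gain* and *risk* of the plan are
$$R=\ell^+(z(k))-I_k,\qquad K=\max_{0\le t\le k}\big(\beta(z(t))-I_t\big).$$
Its *mass* is $\sum_j\|\nu_j\|$. Taking suprema over plans from $z$, define
$$\omega^*=\sup\,(R-K),\qquad\gamma(\omega)=\sup\{R:R-K>\omega\}.$$
If $P=0$, put $\omega^*=-\infty$.

Jensen's inequality and stability give $\sum_i\nu_i(\kappa_{i,m}+\langle\lambda_m,\delta_i\rangle)-I(\nu)\le\|\nu\|\log\rho$. We sum this over a plan and use that the final slacks are nonnegative:
$$R\le\max_m\big(\ell_m+\langle\lambda_m,s\rangle\big)-\text{mass}\cdot\log(1/\rho).\tag{3}$$
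Also $K\ge\beta(z)$. So $\omega^*<\infty$, and $\gamma$ is finite and nonincreasing below $\omega^*$. We write $\gamma(\omega-)$ for its left limit.

**Theorem 1 (Gain–risk principle).** *Consider a stable loop with reserve exponent $\beta$, and an admissible input.*

1. *If $\omega>\omega^*$, then $V_n(\omega)=-(1-o(1))\,n^\omega B(z_n)=-n^{\omega+\beta(z)+o(1)}$.*
2. *If $\omega<\omega^*$, then $n^{\gamma(\omega)-o(1)}\le V_n(\omega)\le n^{\gamma(\omega-)+o(1)}$.*

*In particular, $V_n(\omega)=n^{\gamma(\omega)+o(1)}$ for all but countably many $\omega<\omega^*$.*

The proof uses two lemmas. The first depends only on (2), so it holds for arbitrary programs that satisfy these equations.

**Lemma 2.** *Let $z\in\Gamma$, and let $a$ attain the maximum in the equation for $V(z)$. For every $\xi\in[0,1]$, the function $X=V+\xi B$ satisfies*
$$X(z)\le P(z)+\sum_{i\in O_a}p_iX(z+d_i).$$

*Proof.* Add $\xi$ times the inequality $B(z)\le Q(z)+\sum_{i\in O_a}p_iB(z+d_i)$ to the equation for $V(z)$. Then discard the term $-(1-\xi)Q(z)$. ∎

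**Lemma 3 (Moving inward).** *For an admissible input there is $c>0$ with the following property. Let $0<\varepsilon<1$, and consider a sequence of bounded mass whose path from $z$ has slacks at least $-c\varepsilon$. Then there is a plan whose points and rates differ from it by $O(\varepsilon)$, and whose slacks after the first piece are at least $c\varepsilon$. The first piece uses a single outcome, which increases all slacks with $s_j=0$.*

*Proof.* By admissibility, choose such an outcome $i$ and $c_0>0$ so that $z^+=z+c_0d_i$ has positive slacks. Let $2c$ be the least of them. Begin with $\varepsilon c_0$ units of outcome $i$, and continue with the given sequence scaled by $1-\varepsilon$. After the first piece, the new path is $(1-\varepsilon)z(t)+\varepsilon z^+$. ∎

*Proof of Theorem 1.* The cautious scheduler gives $V_n(\omega)\ge-n^\omega B(z_n)$, with equality if $P=0$. Assume $P\ne0$.

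***Lower bound.*** Take a plan with $R-K>\omega$. By Lemma 3 and continuity of $\beta$, we may assume that it has the form described there, at an arbitrarily small change in $R$ and $K$.

Cut each piece into $\lceil\sqrt L\rceil$ equal parts, at parameters $t_0<t_1<\cdots$. Multiply the cumulative count vectors at these parameters by $L$ and round down. Their differences prescribe the counts of $O(\sqrt L)$ stages, each of length $O(\sqrt L)$.

In each stage, the scheduler plays every action the prescribed number of times. If the outcome counts are as prescribed, it starts the next stage. Otherwise, and also after the last stage, it becomes cautious.

A run stays in $\Gamma$ during its successful stages. In the first piece, the slacks with $s_j=0$ only increase and the others are of order $L$. Afterwards, all slacks are of order $L$.

By Lemma 1, the first $j$ stages succeed with probability $\exp(-LI_{t_j}+O(\sqrt L\log L))$. The tick after the last stage therefore contributes at least $e^{LR-o(L)}$ to the expected total of $P$.

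After $j$ successful stages, the current state and all states of the next stage are within $O(\sqrt L)$ of $Lz(t_j)$. At those that lie in $\Gamma$,
$$Q\le B\le\exp\big(L\beta(z(t_j))+o(L)\big).$$
This bounds the losses during the stage and the expected loss after a switch to caution. Summing over stages, the expected total of $Q$ is at most $e^{LK+o(L)}$. Hence
$$V_n(\omega)\ge n^{R-o(1)}-n^{K+\omega+o(1)}=n^{R-o(1)} .$$
Taking the supremum over plans proves the lower bound in part 2.

***Upper bound.*** Fix $\omega$ and $\eta\in(0,1)$. In this part, $V$ denotes the value function for the cost $P-n^\omega Q$, and $\tilde B=n^\omega B$. Consider those large $n$ for which
$$V(z_n)+(1-\eta)\tilde B(z_n)>0.\tag{4}$$
Put $h=\lceil\sqrt L\rceil$, $k=\lceil C_0L/h\rceil$ and $\Lambda=2(h+1)^{|O|}$, where $C_0$ is a large constant. For $-1\le j\le k$ define
$$X_j=V+\Big(1-\eta+\frac{(j+1)\eta}{k+1}\Big)\tilde B .$$

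We construct states $w_0=z_n,w_1,\dots$ with $X_{j-1}(w_j)>0$. This inequality implies $w_j\in\Gamma$. For $f_j=X_j(w_j)$, it also implies
$$f_j\ge\max\Big\{X_{j-1}(w_j),\ \frac{\eta}{k+1}\tilde B(w_j)\Big\}.\tag{5}$$

Suppose that $w_j$ is given and $j<k$. Apply Lemma 2 for $h$ steps, under the scheduler that always maximizes in (2):
$$f_j\le e^{Ch}P(w_j)+\mathbb E\big[X_j(Z_h);\,T>h\big].$$
If $e^{Ch}P(w_j)\ge f_j/2$, stop. Otherwise split the expectation according to the count vector of the $h$ outcomes. There are at most $\Lambda/2$ such vectors. So some count $\nu_{j+1}$, occurring together with $T>h$ with probability $\pi_{j+1}$, satisfies
$$\pi_{j+1}X_j(w_j+D\nu_{j+1})\ge f_j/\Lambda .$$
Put $w_{j+1}=w_j+D\nu_{j+1}$. Then $X_j(w_{j+1})>0$, and by (5),
$$f_j\le\Lambda\,\pi_{j+1}f_{j+1}.\tag{6}$$

The construction stops at some index $j^*<k$. To see this, note that $X_k=V+\tilde B\le H/(1-\rho)$, because every scheduler loses at least $\tilde B$ in expectation. Stability gives $\pi_{j+1}H(w_{j+1})\le\rho^hH(w_j)$. If $w_k$ were reached, (6) would give
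$$f_0\le\Lambda^k\rho^{C_0L}H(z_n)/(1-\rho).$$
Here $\Lambda^k=e^{o(L)}$ and $H(z_n)\le e^{CL}$, whereas (5) gives $f_0\ge e^{-CL}$. This is impossible if $C_0$ is large.

Let $I_j=I(\nu_1)+\dots+I(\nu_j)$ and $\hat R=\ell^+(w_{j^*})-I_{j^*}$. The stopping rule, (6) and Lemma 1(a) give
$$\log f_j-I_j\le\hat R+o(L)\qquad(0\le j\le j^*).$$
All $w_j$ have norm $O(L)$. So (5) and Definition 3 yield, uniformly in $j$,
$$\omega L+\beta(w_j)-I_j\le\hat R+o(L),\qquad V_n(\omega)\le f_0\le e^{\hat R+o(L)} .$$

The sequence $\nu_1/L,\dots,\nu_{j^*}/L$ has bounded mass and pieces of size $O(L^{-1/2})$. Its path from $z$ is within $O(1/L)$ of the path through the points $w_j/L\in\Gamma$. Apply Lemma 3 with $\varepsilon=C/L$. Since $\beta$ is uniformly continuous on bounded sets, we obtain a plan with
$$R-K\ge\omega-o(1)\qquad\text{and}\qquad V_n(\omega)\le n^{R+o(1)} .$$

If $\omega>\omega^*$, such plans do not exist for large $n$. So (4) eventually fails for every $\eta$, which proves part 1.

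If $\omega<\omega^*$, then (4) holds for large $n$ by the lower bound. For every $\omega'<\omega$, the plan eventually has $R\le\gamma(\omega')$. This proves part 2. ∎

## 6 The Reserve Exponent

### 6.1 One Guard: Non-polynomial Cost Martingales

Let $q=1$. For a probability vector $\theta$ on $M^-$, let $\langle\theta,\ell\rangle=\sum_{m\in M^-}\theta_m\ell_m$, and define
$$\varphi_a(\theta,\lambda)=\sum_{i\in O_a}p_i\,e^{\langle\theta,\kappa_i\rangle+\lambda\delta_i},\qquad\lambda(\theta)=\min\{\lambda\ge0:\min_a\varphi_a(\theta,\lambda)\le1\}.$$
Put $\lambda^\circ(\theta)=\sum_m\theta_m\lambda_m$. By convexity and stability, $\varphi_a(\theta,\lambda^\circ(\theta))\le\rho$ for all $a$. So $\lambda(\theta)$ exists and is at most $\lambda^\circ(\theta)$.

**Lemma 4.** *Every stable loop with one guard has the convex reserve exponent*
$$\beta(z)=\sup_\theta\big[\langle\theta,\ell\rangle+s\,\lambda(\theta)\big].\tag{7}$$
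*More precisely, $\beta(z)-C\le\log B(z)\le\beta(z)+C\sqrt{1+|z|}$ on $\Gamma$.*

***Intuition.*** The loss $Q$ dominates every geometric mean of its monomials, and each mean gives a lower bound. The scheduler matches the best of these bounds by always defending against the mean that is currently most dangerous, as in Blackwell's approachability theorem [13].

*Proof.* For the lower bound, fix $\theta$. If $\lambda(\theta)=0$, use $B(z)\ge Q(z)\ge e^{\langle\theta,\ell\rangle}$.

Otherwise $\varphi_a(\theta,\lambda(\theta))\ge1$ for all $a$, by minimality and continuity. Thus $F(z)=e^{\langle\theta,\ell\rangle+s\lambda(\theta)}$ gives a submartingale under every scheduler, and
$$F(z)\le\mathbb E[F(Z_T);T\le t]+\mathbb E[F(Z_t);T>t].$$
On $\Gamma$ we have $F\le e^{\langle\theta,\ell\rangle+s\lambda^\circ(\theta)}$, so the last term is $O(\rho^t)$. The slack at time $T$ is negative, so $F(Z_T)\le CQ(Z_{T-1})$. Letting $t\to\infty$ gives $F(z)\le CB(z)$, with $C$ independent of $\theta$.

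For the upper bound, let $\mathcal C$ be the closed convex hull of the points $(\theta,\lambda(\theta))$, and let $\bar\lambda=\max_m\lambda_m$. For $E\ge1$ define
$$\beta_E(z)=\max_{(\theta,\lambda)\in\mathcal C}\Big[\langle\theta,\ell\rangle+s\lambda-\frac E2\big(\|\theta\|_2^2+(\bar\lambda-\lambda)^2\big)\Big].$$
Then $\beta-CE\le\beta_E\le\beta$. The function $\beta_E$ is the conjugate of an $E$-strongly convex function. So its gradient is the maximizer $(\theta,\lambda)$, and this gradient is $(1/E)$-Lipschitz.

When $s\ge0$, the bracket is strictly increasing in $\lambda\in[0,\bar\lambda]$. Hence the maximizer has $\lambda\ge\lambda(\theta)$. It also has $\lambda\le\lambda^\circ(\theta)$, because $\lambda^\circ$ is linear.

Choose an action $a$ with $\varphi_a(\theta,\lambda(\theta))\le1$. Convexity in the second argument gives $\varphi_a(\theta,\lambda)\le1$. Therefore
$$\sum_{i\in O_a}p_i\,e^{\beta_E(z+d_i)}\le e^{\beta_E(z)+C/E}\,\varphi_a(\theta,\lambda)\le e^{\beta_E(z)+C/E}.$$
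On $\Gamma$ we have $Q\le Ce^{\beta}$. So the scheduler that always makes this choice satisfies
$$\mathbb E[Q(Z_t);T>t]\le C\exp\big(\beta(z)+CE+Ct/E\big).$$
Take $t_0=\lceil C(1+|z|)\rceil$, with $C$ large enough that the tail (1) is at most $e^{\beta(z)}$. Summing over $t<t_0$ with $E=\sqrt{t_0}$ finishes the proof. ∎

Convexity of $\beta$ makes the plans finite-dimensional. For $m\in M^+$ and $\nu\ge0$ with $z+D\nu\in\Gamma$, put
$$R_m(\nu)=\ell_m+\sum_i\nu_i\kappa_{i,m}-I(\nu),$$
$$\mu_m(\nu)=\min\Big\{R_m(\nu)-\beta(z),\ \ \ell_m+\sum_i\nu_i\kappa_{i,m}-\beta(z+D\nu)\Big\}.$$
Both functions are concave. Define
$$\omega_m=\max_\nu\mu_m(\nu),\qquad\gamma_m(\omega)=\max\{R_m(\nu):\mu_m(\nu)\ge\omega\}\quad(\omega\le\omega_m).\tag{8}$$
The maxima are attained, by (3).

**Theorem 2 (One guard).** *Consider a stable loop with one guard and an admissible input. Let $\omega$ differ from all $\omega_m$.*

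1. *If $\omega>\omega_m$ for all $m\in M^+$, then $V_n(\omega)=-n^{\omega+\beta(z)+o(1)}$, with $\beta$ as in (7).*
2. *Otherwise $V_n(\omega)=n^{\gamma+o(1)}$, where $\gamma=\max\{\gamma_m(\omega):\omega_m>\omega\}$.*

*Proof.* Along a plan with one piece $\nu$, the function $\beta(z(t))-I_t$ is convex, so its maximum is at an endpoint. Hence this plan has $R=R_m(\nu)$ and $R-K=\mu_m(\nu)$, where $m$ is a largest positive monomial at the endpoint.

Replace an arbitrary plan by the single piece $\sum_j\nu_j$. The endpoint is unchanged, and the total rate does not increase, since $I$ is subadditive. So $R$ does not decrease. For the original plan,
$$R-K\le\min\{R-\beta(z),\ \ell^+(z(k))-\beta(z(k))\},$$
so $R-K$ does not decrease either.

It follows that $\omega^*=\max_m\omega_m$ and $\gamma(\omega)=\max_m\sup\{R_m(\nu):\mu_m(\nu)>\omega\}$. Each $\gamma_m$ is finite and concave, hence continuous on $(-\infty,\omega_m)$. There the strict and weak constraints give the same value. So $\gamma$ is continuous away from the points $\omega_m$, and Theorem 1 applies. ∎

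### 6.2 Several Guards

Near a corner of $\Gamma$, every single outcome may end the loop even though a mixture of outcomes points inward. The next condition excludes this obstruction.

**Definition 5 (Face condition).** For every nonempty set $J$ of guards, at least one of the following holds.

- (F1) Every action has an outcome that strictly increases all slacks in $J$.
- (F2) For some action, a fixed nonnegative combination of the slacks in $J$ strictly decreases under every outcome of that action.

**Remark 2.** The condition holds if, under each action, the guard monomials are multiplied by independent random factors that never equal 1. Indeed, either every action can increase each slack in $J$, and hence all of them at once, or some action always decreases one of them.

**Theorem 3 (Several guards).** *A stable loop that satisfies the face condition has a reserve exponent $\beta$. With $\alpha=1/(q+1)$, it is $\alpha$-Hölder on bounded sets, and*
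$$|\log B(z)-\beta(z)|\le C(2+|z|)^{1-\alpha/3}\qquad(z\in\Gamma).$$
*Consequently, the conclusions of Theorem 1 hold for every admissible input.*

***Proof idea.*** Since updates commute, the outcomes of each action can be drawn in batches and stored until the scheduler uses them. This relates $\log B$ to a scale-invariant deterministic game, up to a small shift of the slacks. The face condition shows that the shift has little effect. The full proof is in Appendix A.

## 7 Algorithmic Approach

In this section, probabilities, multipliers, coefficients, $y$ and $\omega$ are rational, and monomials have integer exponents. We call $\omega$ *non-exceptional* if $\omega>\omega^*$, or if $\omega<\omega^*$ and $\gamma$ is continuous at $\omega$.

**Theorem 4.** *Consider a stable loop, an admissible input and a rational $\varepsilon\in(0,1)$.*

1. *Suppose that the loop has one guard or satisfies the face condition. If $P\ne0$, then $\omega^*$ can be computed within $\varepsilon$. For non-exceptional $\omega$, the eventual sign of $V_n(\omega)$ can be computed, and so can its exponent within $\varepsilon$.*
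2. *Suppose that there is one guard, that $s>0$, and that rational stability witnesses are given. Let $S\ge2$ bound $|z|$, $1/s$, $|\omega|$, $1/(1-\rho)$, and all $|d_i|$, $\lambda_m$ and $1/|\omega-\omega_m|$. Then the time is polynomial in the input size and in $(S/\varepsilon)^{|M^-|}$.*

*Proof of part 1.* The algorithm has three steps.

*(1) Computing the reserve exponent.* Witnesses for stability and (F2) can be found by enumeration, since these are open conditions. All constants in Lemma 4 and Appendix A are computable from them.

At a rational state, (1) lets us compute $\log B$ within 1 by unrolling the loop finitely often. Each guard test compares a rational number with the logarithm of a positive algebraic number. This is decidable, because $e^r$ is transcendental for rational $r\ne0$.

The error bounds of Lemma 4 and Theorem 3, with homogeneity, now make $\beta$ computable, with a computable modulus of continuity on bounded sets. This settles the case $P=0$.

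*(2) Listing plans.* Fix a rational $\omega_0$ below both $\omega$ and the value $R-K$ of the empty plan. By (3), plans with $R-K\ge\omega_0$ have computably bounded mass.

Cut such a plan into $k$ parts of equal mass, and replace each part by one piece. The rate of each part does not increase. So the gain does not decrease. At each cut point, neither does the difference
$$\ell^+(\text{endpoint})-(\text{remaining rate})-\beta(\text{current point}).$$
The minimum of this difference along a plan is $R-K$. Hence $R-K$ decreases by at most the modulus of continuity of $\beta$ at distance $C/k$.

Apply Lemma 3 with parameter $1/k$, and round the cumulative counts down to multiples of $k^{-2}$. For large $k$ the result is a plan. The rounding changes the accumulated rates by $O(k^{-1}\log k)$.

So for every $\eta>0$ we can compute a finite list of plans with the following property. For each plan with $R-K\ge\omega_0$, some listed plan is worse by at most $\eta$ in both $R$ and $R-K$.

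*(3) Refining.* The lists approximate $\omega^*$, and so decide whether $\omega<\omega^*$ or $\omega>\omega^*$. In the second case the exponent is $\omega+\beta(z)$.

In the first case, listed plans with $R-K$ certified to exceed $\omega$ give lower bounds that converge to $\gamma(\omega)$. For upper bounds, evaluate $R-K$ within $\eta$ and keep the plans whose estimate is at least $\omega-2\eta$. Their largest gain, plus $\eta$, lies between $\gamma(\omega)$ and $\gamma(\omega-4\eta)+\eta$. At a continuity point the two bounds meet as $\eta\to0$. ∎

*Proof of part 2.* Suppose that $\varphi_a(\theta,\lambda)\le1$ and $\|\theta'-\theta\|_1\le\eta\le S^{-2}$. With $t=S^2\eta$, convexity of $\log\varphi_a$ gives
$$\log\varphi_a\big(\theta',(1-t)\lambda+t\lambda^\circ(\theta)\big)\le S\eta+t\log\rho\le0 .$$
So $\lambda(\cdot)$ is $S^3$-Lipschitz. The same estimate bounds the effect of evaluation errors, so $\lambda(\theta)$ can be approximated by bisection on $[0,\lambda^\circ(\theta)]$.

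By (3), we may restrict (8) to $\|\nu\|\le S^{O(1)}$. On this region, a grid of $(S/\eta)^{O(|M^-|)}$ points $\theta$ approximates $\beta$ within $\eta$ by a maximum of linear functions. Then (8) consists of explicit concave programs. The bounds on $1/s$ and $1/|\omega-\omega_m|$ provide strictly feasible points, and the ellipsoid method [17] solves the programs in polynomial time.

The error in $\beta$ shifts the constraints by at most $2\eta$. If $\omega_m\ge\omega+1/S$, then $\gamma_m$ is concave and bounded by $S^{O(1)}$ on $[\omega-1/S,\omega+1/S]$. So the optimum shifts by at most $S^{O(1)}\eta$. Take $\eta=\varepsilon/S^{C}$ for a large absolute constant $C$. ∎

The next theorem shows that the main restrictions of Theorem 4 are needed.

**Theorem 5.** *The following hold for stable loops and admissible inputs.*

1. *Approximating the exponent within 1 is NP-hard, even with one guard, $P=0$, a linear $Q$ and polynomially bounded $S$.*
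2. *It is undecidable whether $V_n(0)>0$ for all large $n$, even with one guard, $s>0$ and no randomness.*
3. *From a two-counter machine one can construct a loop with several guards, and an input with some $s_j=0$, with the following property. For every $\omega\in(0,3)$, we have $V_n(\omega)=\Omega(n^3)$ if the machine halts, and $V_n(\omega)\le-n^\omega/2$ for large $n$ otherwise. So without the face condition, the price at which the sign changes cannot be approximated.*

Part 1 is proved in Section 8, and parts 2 and 3 in Appendix B.

## 8 Results on the Examples

***Mining operation.*** We use logarithms to base 2, and put $\varrho=\log_2r\in[0,7]$. There is one negative monomial, and $\lambda(\theta)=\min\{\varrho,\log_2128.5\}=\varrho$. So $\beta=\ell_v+\varrho s$, which equals $\varrho$ at the input.

Let $\nu_0$ be the amount of winding down, $F$ the amount of expansion, and $f$ the fraction of expansions that multiply $v$ by 256. The guard requires $\nu_0+F\le1$. With $H_2$ the binary entropy,
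$$R=-\nu_0+F\,(1+H_2(f)),\qquad\mu=\min\{R-\varrho,\ -\nu_0+F(2-8f)-\varrho(1-F)\}.$$
If $\mu\ge0$, then $F=0$ or $f\le1/4$. Hence
$$R\le\gamma_0:=1+H_2(1/4)=3-\tfrac34\log_23.$$

If $\varrho>\gamma_0$, then $\max\mu<0$, and the value is $-n^{\varrho+o(1)}$. If $\varrho<\gamma_0$, then $F=1$ and $f$ slightly below $1/4$ give $\mu>0$, and the value is $n^{\gamma_0+o(1)}$. In the second case, every polynomial upper bound is $\Omega(n^2)$ on these inputs, and every polynomial lower bound is at most $O(n)$.

***Spreading damage (proof of Theorem 5, part 1).*** By (7), the value is $-n^{\beta+o(1)}$ with
$$\beta=\max_\theta\ \min_{\text{edges }uv}\ \log_2\frac{2^{k\theta_u}+2^{k\theta_v}}2 .$$
Let $\tau$ be the size of a smallest vertex cover. Then $\max_\theta\min_{uv}\max\{\theta_u,\theta_v\}=1/\tau$. The uniform vector on a smallest cover attains this value. Conversely, the vertices whose weight is at least the attained minimum form a cover.

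Therefore $k/\tau-1\le\beta\le k/\tau$. For a graph with $N$ vertices, take $k=4N^2$. An approximation of $\beta$ within 1 then determines $\tau$. Stability holds with $\lambda_m=k+1$ and $\rho=1/2$, so $S$ is polynomially bounded. ∎

***Managed species fight.*** The product of the populations shrinks under every outcome. So the loop is stable, and the set of both guards satisfies (F2). The predator's guard satisfies (F2) through culling, and the prey's guard satisfies (F1). Thus Theorem 3 and part 1 of Theorem 4 apply.

## 9 Related Work

***Cost analysis of probabilistic programs.*** Our starting point is [1], which builds on the potential method of Ngo et al. [2]. Kaminski and Katoen [3] give a semantics for mixed-sign expectations. Hark et al. [4] and D. Wang et al. [5] develop rules based on optional stopping. Chatterjee et al. [6] allow unbounded updates when the total cost is bounded below. Kura et al. [7] verify lower bounds without bounded updates, for affine fixed-point equations over nonnegative expectations. Schreuder et al. [8] synthesize polynomial invariants under unbounded sampling. These methods apply to many programs outside our class, but do not characterize the exponent of a signed optimum.

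***Recurrences.*** The Akra–Bazzi theorem [9] solves univariate recurrences. Eppstein [10] solves multivariate recurrences with a maximum, up to polynomial factors, by optimizing exponential weights. Kulik and Shachnai [11] find the exponent of two-variable recurrences with a minimum. In logarithmic coordinates, these are close to the case of a single cost monomial, where no two terms compete.

***Risk-sensitive control and games.*** The passage from exponential costs to deterministic games with entropy penalties is well established; see Atar, Dupuis and Shwartz [12] for exit problems. Formula (7) is of Hopf type [14], and its upper bound adapts Blackwell's strategy [13]. Appendix A is in the spirit of Vieille's weak approachability [15]. We use these ideas only for the reserve, which has costs of one sign.

***Undecidability.*** Appendix B reduces from two-counter machines [18]. Punishing a false zero test is a standard device for vector addition systems, used for example by Jančar [19].

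## 10 Conclusion

For stable multiplicative loops with one guard, or with several guards satisfying the face condition, the signed expected cost is governed by a comparison between the gain of a rare trajectory and the reserve along it. Away from exceptional prices, this gives the sign and a computable exponent. It remains to determine the lower-order factors, and to treat non-commuting updates and nested loops, for which Lemma 2 is still available.

## A Proof of Theorem 3

Write $b=\log B$ on $\Gamma$, and let $\mathbf 1$ be the all-ones vector. For a fixed scheduler, raising any coordinate of the start state cannot reduce the loss. So $b$ is nondecreasing. Adding $w$ to all $\ell_m$ adds $w$ to $b$. In this appendix, $L\ge2$ is any bound on the norm of the states considered.

### A.1 Approximate Homogeneity

**Lemma 5.** *For a stable loop there is $C$ such that, with $e(L)=C\sqrt L\log L$,*
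$$r\,b(z)\le b\big(rz+e(L)\mathbf 1\big)\qquad\text{for }z\in\Gamma,\ |z|\le L,\ r\in[1/2,2].$$

*Proof.* For real $h>0$, define $G^h_k=-\infty$ outside $\Gamma$. On $\Gamma$, put $G_0^h=\ell^-$ and
$$G^h_{k+1}(z)=\max\Big\{\ell^-(z),\ \min_a\sup_\pi\big[G^h_k(z+hD\pi)-hI(\pi)\big]\Big\},$$
where $\pi$ ranges over probability vectors on $O_a$. By induction,
$$G^{rh}_k(rz)=r\,G_k^h(z).\tag{9}$$

*The game bounds $b$ from above.* Let $h$ be an integer and $\Lambda=2(h+1)^{|O|}$. Let $B_k$ be the least expected loss up to time $kh$. Play the action that minimizes in the definition of $G^h_{k+1}(z)$ for $h$ steps. Lemma 1(a) gives
$$B_{k+1}(z)\le e^{Ch+\ell^-(z)}+\sum_\nu e^{-I(\nu)}B_k(z+D\nu),$$
where the sum is over the at most $\Lambda/2$ count vectors of that action. Induction gives $B_k\le e^{Ch}\Lambda^ke^{G_k^h}$.

Take $h=\lceil\sqrt L\rceil$ and $k=\lceil C\sqrt L\rceil$, with $C$ large. By (1), the expected loss after time $kh$ is at most $Q(z)\le B_k(z)$. Hence
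$$b(z)\le G^h_k(z)+O(\sqrt L\log L).\tag{10}$$

*The game bounds $b$ from below.* We claim that for real $h\ge1/2$ and $z\in\Gamma$,
$$b\big(z+C_1(h+k)\mathbf 1\big)\ge G_k^h(z)-Ck\log(h+2).\tag{11}$$
Fix a scheduler for the shifted start state. Give each action an infinite stack of independent outcomes, from which the run draws in order. We reveal the stacks in batches, and maintain a virtual state $w_j\in\Gamma$ after $j$ batches, with $w_0=z$.

If $G^h_{k-j}(w_j)=\ell^-(w_j)$, stop. This happens at the latest when $j=k$. Otherwise, run the scheduler until it chooses an action $a$ that has no revealed unused outcome. Choose $\pi_j$ on $O_a$ such that $w_{j+1}=w_j+hD\pi_j$ satisfies
$$G^h_{k-j-1}(w_{j+1})-hI(\pi_j)\ge G^h_{k-j}(w_j)-1 .$$
In particular, $w_{j+1}\in\Gamma$. Let $\nu_j=\lceil h\pi_j\rceil$, and reveal the next $\|\nu_j\|$ outcomes of $a$. Continue only if their count vector is $\nu_j$.

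At any time, $O(h)$ revealed outcomes are unused, and rounding has contributed $O(k)$ in total. So if $C_1$ is large, the real state is coordinatewise at least the virtual state. The run therefore stays in $\Gamma$. When the procedure stops after $j$ batches, the current tick has $Q\ge e^{\ell^-(w_j)}$, and
$$\ell^-(w_j)-\sum_{i<j}hI(\pi_i)\ge G_k^h(z)-k .$$

Call the list of revealed batches at such a stop a *record*. Different records are disjoint events. The probability of a record is the product of two factors:

- the product of the probabilities of its count vectors, which is at least $\exp(-\sum_{i<j}hI(\pi_i)-Ck\log(h+2))$ by Lemma 1;
- the product of the conditional probabilities of the orders within its batches.

The second factors sum to 1 over all records, because the procedure reaches a stop whatever the orders are. Summing over records proves (11).

Now combine (10), (9), and (11) with $rz$ and $rh$ in place of $z$ and $h$. The additive error is absorbed by raising the coordinates $\ell_m$. ∎

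### A.2 Continuity up to the Boundary

**Lemma 6.** *For a stable loop that satisfies the face condition, and $z,z'\in\Gamma$ of norm at most $L$,*
$$|b(z)-b(z')|\le CL^{1-\alpha}|z-z'|^\alpha+CL^{1-\alpha/3}.$$

*Proof.* Put $w=|z-z'|+e(2L)$ and $\eta=(w/L)^\alpha$. We have $e(2L)\le CL^{2/3}$. By monotonicity and symmetry, it suffices to prove
$$b(z+w\mathbf 1)\le b(z)+C\eta L.\tag{12}$$
Since $|b|=O(L)$, we may assume that $\eta$ is smaller than any fixed constant.

One of the $q+1$ intervals $(w\eta^{-k},w\eta^{-k-1}]$, $0\le k\le q$, contains no slack of $z$. Let $J$ be the set of slacks below that interval. Then
$$s_j\le\eta L\quad(j\in J),\qquad s_j>w/\eta\quad(j\notin J).$$

Suppose that $J$ satisfies (F2). From $z+w\mathbf 1$, repeating the corresponding action ends the loop within $C\eta L$ steps. So $b(z+w\mathbf 1)\le\ell^-(z)+C\eta L$, which gives (12).

Otherwise (F1) holds, vacuously if $J$ is empty. Start from $z$ under any scheduler, and at each step select an outcome that increases all slacks in $J$. With probability at least $e^{-Cw}$, after $O(w)$ steps we reach a state $\hat z$ with
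$$\hat s_j\ge s_j+2w\quad(j\in J),\qquad\hat s_j\ge s_j-C_2w\ge(1-C_2\eta)s_j\quad(j\notin J).$$
The run stays in $\Gamma$ on the way.

Put $r=1-(C_2+2)\eta$. The slacks of $\hat z$ are at least those of $r(z+w\mathbf 1)+e(2L)\mathbf 1$. The other coordinates of these two states differ by $O(\eta L)$. Lemma 5 now gives
$$b(z)\ge r\,b(z+w\mathbf 1)-C\eta L .$$
This implies (12), because $|b|=O(L)$. ∎

*Proof of Theorem 3.* Lemmas 5 and 6 give $r\,b(z)\le b(rz)+CL^{1-\alpha/3}$. Applying this also to $rz$ and $1/r$, we obtain
$$|b(rz)-r\,b(z)|\le CL^{1-\alpha/3}\qquad(|z|\le L,\ 1/2\le r\le2).\tag{13}$$
Consecutive terms of the sequence $2^{-j}b(2^jz)$ therefore differ by at most $C\,2^{-j\alpha/3}L^{1-\alpha/3}$. So the sequence has a limit $\beta(z)$, and taking $L=2+|z|$ gives the stated error bound. Passing to the limit in (13) gives homogeneity. Passing to the limit in Lemma 6 gives Hölder continuity. ∎

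## B Proofs of Undecidability

Both loops below have a clock $t$, which starts at $n$, is halved by every outcome, and is guarded by $t\ge1$. So both are stable. The other variables start at constants, which can be normalized to 1 by rescaling.

A counter with value $k$ is stored as $X_j=2^k$. The current control location $p$ has $Y_p=2$, and all other locations have $Y_{p'}=1$. A *move* $p\to p'$, with $p\ne p'$, halves $Y_p$ and doubles $Y_{p'}$.

### B.1 Proof of Theorem 5, Part 2

Consider finite graphs without self-loops whose edges add vectors to three integer counters, and in which some vertices assert that a counter is zero. It is undecidable whether a final vertex can be reached, from zero counters, along a path that satisfies all assertions.

Indeed, such a graph can simulate a two-counter machine by guessing the result of each test. The guess "zero" is an assertion. The guess "positive" is a decrement followed by a check of nonnegativity. For this check, transfer the counter to the third counter one unit at a time and assert that it is zero. Then transfer it back and assert that the third counter is zero.

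The loop has one deterministic action for each edge, and an idle action. Its only guard is the clock. A further variable $u$ starts at 1 and is halved in every round. Put
$$\Pi=\sum_p(Y_p-1)^2(Y_p-2)^2+\sum_{p\text{ asserts counter }j}(Y_p-1)^2(X_j-1)^2 ,$$
and let the cost be $u\,(Y_{\rm final}-1)-10\,\Pi$.

Along a legal path, $\Pi=0$. At the first illegal configuration, either some $Y_p=1/2$ or an assertion fails, so $\Pi\ge1/4$.

Every integer power $Y$ of 2 satisfies $u(Y-1)\le u+(Y-1)^2(Y-2)^2$. So each tick is at most $u-9\Pi$. The values of $u$ sum to at most 2. Hence any run that ticks at an illegal configuration has negative total.

If the final vertex is unreachable, the value is therefore 0, attained by idling. If it is reachable, then reaching it and idling gives a positive total for all large $n$. ∎

### B.2 Proof of Theorem 5, Part 3

Assume that no instruction of the machine jumps to itself. Call the halting location *win*, and add locations *win′*, *lose* and *lose′*. The guard requires the clock and all $X_j$ and $Y_p$ to be at least 1. So a move from an unoccupied location ends the loop, as does a decrement of a zero counter.

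There are three actions: ZERO, POS and FREE. Each has as outcomes the moves of all increment instructions, the two moves between *win* and *win′*, and the two moves between *lose* and *lose′*. They have the following further outcomes.

- For each test of counter $j$ at location $p$, ZERO has the move to the zero successor. It also has a *challenge*: the move $p\to$ *lose* together with a decrement of counter $j$.
- For each such test, POS has the move to the positive successor together with a decrement.
- FREE has an outcome that doubles all $X_j$ and $Y_p$. This makes the input admissible.

Pad each action to $N$ equally likely outcomes, using outcomes that divide $Y_{\rm start}$ by 4.

The cost is $u-v$, with $u=v=1$ initially. Every outcome multiplies both $u$ and $v$ by $N$, with two exceptions. Moves between *win* and *win′* multiply $u$ by $8N$ instead. Moves between *lose* and *lose′* multiply $v$ by $8N^2$ instead.

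Suppose that the machine halts. The scheduler answers all tests truthfully and never plays FREE. Exactly one outcome survives in each round until the clock expires. The expected total of $u$ is $\Theta(n^3)$, and that of $v$ is $O(\log n)$. So $V_n(\omega)=\Omega(n^3)$ for $\omega<3$.

Suppose that the machine does not halt, and fix a scheduler. Say that it *deviates* if it plays FREE, or plays ZERO at a test of a positive counter. Before the first deviation at most one run is alive. At time $j$ this run has probability $N^{-j}$, and $u=v=N^j$.

If the first deviation occurs at time $j$, then one of its outcomes occupies *lose* without violating a location or counter guard. Every action then offers the moves between *lose* and *lose′*. Until the clock expires, this run contributes $(8N)^i$ to the expected tick of $v$ at time $j+1+i$. The whole expected tick of $u$ at that time is at most $(8N)^{i+1}$.

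So in all cases the expected total of $u$ is at most $8N$ times that of $v$, and the latter is at least 1. Hence $V_n(\omega)\le8N-n^\omega\le-n^\omega/2$ for every $\omega>0$ and all large $n$. ∎
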